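\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{\textbf{Entropy and Other Functionals of a Density Have a Consistent Posterior Whenever They Have a Consistent Estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let i.i.d.\ observations come from an unknown member of an arbitrary family of densities. It is shown that the entropy, or any other functional with values in a separable metric space, can be estimated consistently throughout the family if and only if a single prior on the family has a posterior for the functional that is almost surely consistent at every member. No smoothness, compactness or Kullback--Leibler condition is needed. When such priors exist, they are dense in total variation. In particular, two disjoint hypotheses about a density have a consistent Bayes factor exactly when they have a consistent test. If an estimator converges uniformly at a given rate, then a prior that does not depend on the sample size $n$ attains that rate with $n$ replaced by a multiple of $n/\log n$. The priors depend on the family and the estimator, and their construction is an existence proof, not a numerical method.

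\vspace{9pt}\noindent\textsc{Keywords:} Bayes factor, Bayesian nonparametrics, Entropy, Model checking, Posterior consistency.
\end{abstract}

\section{Introduction}

Shannon (1948) measured the uncertainty in a density $f$ on $\mathbb{R}^d$ by its \emph{entropy}
\begin{equation}
H(f)=-\int f(x)\log f(x)\,dx. \label{entropy}
\end{equation}
Frequentist estimation of (\ref{entropy}) is well developed. Vasicek (1976) and Ebrahimi, Pflughoeft and Soofi (1994) used spacings, and Kozachenko and Leonenko (1987) used nearest neighbours. Devroye and Gy\"orfi (2021) proved that the last estimator is consistent for every density with finite entropy and a finite logarithmic moment. Minimax rates over Lipschitz balls were found by Han, Jiao, Weissman and Wu (2020).

Less is known on the Bayesian side. Mazzuchi, Soofi and Soyer (2008) worked with a quantized entropy under the Dirichlet process. Al-Labadi, Patel, Vakiloroayaei and Wan (2019), with model checking in view, built a Bayesian counterpart of the estimator of Ebrahimi, Pflughoeft and Soofi by inserting Dirichlet atoms and weights into it. A draw from the Dirichlet process has no density, so both approaches replace (\ref{entropy}) by a surrogate. Castillo and Rousseau (2015) treated the posterior of (\ref{entropy}) itself, for particular priors and smooth densities bounded away from zero.

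The programme of Al-Labadi et al.\ (2019) suggests a general question. \emph{Does every consistent estimator have a true Bayesian counterpart?} By this we mean one prior on the model, updated by Bayes' rule alone, whose posterior for the quantity of interest is consistent at every point of the model.

The classical theorems do not decide this. Doob (1949) gives consistency outside a prior null set, and Freedman (1965) and Diaconis and Freedman (1986) showed that the exceptional set matters. Tail-free priors (Freedman, 1963) are weakly consistent everywhere, but they do not live on a prescribed model. The theorems of Schwartz (1965), Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and van der Vaart (2000) need prior mass in Kullback--Leibler neighbourhoods, together with uniform tests. In many models no prior has the first property at every point. Moreover, the entropy is discontinuous even in $L^1$, so consistency for the density does not carry over to it. Kleijn (2021) gave more flexible conditions for a given prior. Ritov, Bickel, Gamst and Kleijn (2014) exhibited natural priors that fail where simple estimators succeed. They also showed that the posterior inherits uniform root-$n$ consistency of an estimator on a set of prior probability one. The closest result known to us is due to Ryabko (2010, 2017) and concerns prediction under averaged logarithmic loss: if some predictor succeeds throughout a model, then so does a countable mixture of its members. That is a statement about the predictive distribution, and it does not say where the posterior puts its mass.

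The main goal of this paper is to answer the question affirmatively, for every dominated i.i.d.\ model and every functional with values in a separable metric space. Furthermore, any given prior can be made consistent everywhere by moving an arbitrarily small part of its mass.

Section 1.1 fixes the notation. Section 2 states the results, and Section 3 constructs the prior. Section 4 gives examples, and Section 5 concludes. All proofs are collected in the Appendix.

\subsection{Priors and posteriors}

Let $\X$ be a space with a countably generated $\sigma$-algebra and a $\sigma$-finite measure $\mu$. For the entropy, $\mu$ is Lebesgue measure on $\mathbb{R}^d$. A \emph{model} is any nonempty set $\F\subset L^1(\mu)$ of probability densities. It carries the Borel $\sigma$-algebra of the $L^1$ distance. As usual, we fix finite versions of the densities such that $(f,x)\mapsto f(x)$ is measurable. Write $f^n(x)=\prod_{i=1}^n f(x_i)$ for $x\in\X^n$. The symbols $P_f$ and $E_f$ refer to i.i.d.\ observations $X_1,X_2,\ldots$ with density $f$, and $X^n=(X_1,\ldots,X_n)$.

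A \emph{prior} is a probability measure $\Pi$ on $\F$. It depends neither on $n$ nor on the data. Its posterior is
\[
\Pi(U\mid X^n)=\frac{\int_U g^n(X^n)\,\Pi(dg)}{\int_\F g^n(X^n)\,\Pi(dg)}.
\]
The total variation distance between priors is $\|\Pi-\Pi_0\|=\sup_U|\Pi(U)-\Pi_0(U)|$.

A \emph{functional} is a map $T$ from $\F$ to a separable metric space $(Y,\rho)$. A \emph{consistent estimator} of $T$ is a sequence of measurable maps $T_n:\X^n\to Y$ such that $T_n(X^n)\to T(f)$ in $P_f$-probability for each $f\in\F$. No uniformity in $f$ is assumed. A prior $\Pi$ is \emph{everywhere consistent for $T$} if $T$ is measurable and, for every $f\in\F$, $P_f$-almost surely the posterior is defined for all $n$ and
\[
\Pi\big(g:\rho(T(g),T(f))>\eta\mid X^n\big)\to0\qquad\text{for every }\eta>0.
\]

\section{Bayesian Estimation of the Entropy and Other Functionals}

The main result is the following.

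\begin{theorem}\label{main}
For any model $\F$ and any functional $T$, as defined in Section 1.1, the following are equivalent.
\begin{enumerate}
\item[(a)] $T$ has a consistent estimator.
\item[(b)] Some prior on $\F$ is everywhere consistent for $T$.
\item[(c)] For every prior $\Pi_0$ on $\F$ and every $\varepsilon>0$, some prior $\Pi$ on $\F$ with $\|\Pi-\Pi_0\|\le\varepsilon$ is everywhere consistent for $T$.
\end{enumerate}
The prior in (b) can be taken to be discrete.
\end{theorem}

Take $T=H$. On any family of densities with finite entropy where some estimator of (\ref{entropy}) is consistent, there is a prior under which the posterior of (\ref{entropy}) itself is consistent at every density. A countable product of separable metric spaces is separable and metrizable, so one prior can also serve countably many estimable functionals at once.

The next result is the case of model checking. For priors $\Pi^0$ and $\Pi^1$, the Bayes factor is $\int g^n(X^n)\,\Pi^0(dg)\big/\int g^n(X^n)\,\Pi^1(dg)$.

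\begin{corollary}\label{bf}
Let $\F_0$ and $\F_1$ be disjoint models with the same dominating measure. There are tests whose error probability tends to zero at each $f\in\F_0\cup\F_1$ if and only if there are priors $\Pi^0$ on $\F_0$ and $\Pi^1$ on $\F_1$ whose Bayes factor tends almost surely to $\infty$ at each $f\in\F_0$ and to $0$ at each $f\in\F_1$.
\end{corollary}

Uniform rates of convergence can be transferred too, at a logarithmic price in the sample size.

\begin{theorem}\label{rate}
Suppose that $a_n\to0$ and that estimators $T_n$ satisfy
\[
\sup_{f\in\F}P_f\big(\rho(T_n,T(f))>a_n\big)\le\tfrac14
\]
for all large $n$. Put $N(n)=\lfloor n/\lceil64\log n\rceil\rfloor$. For every prior $\Pi_0$ on $\F$ and every $\varepsilon>0$, there is a prior $\Pi$ on $\F$ with $\|\Pi-\Pi_0\|\le\varepsilon$ such that, for all large $n$,
\[
\sup_{f\in\F}E_f\,\Pi\big(g:\rho(T(g),T(f))>2a_{N(n)}\mid X^n\big)\le\frac{3}{n^2}.
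\]
\end{theorem}

\section{The Construction and the Choices of Atoms and Weights}

The first lemma extracts from the estimator all that will be used. It is a variant of the necessary conditions for consistency of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

\begin{lemma}\label{closed}
Suppose that $T$ has a consistent estimator. Then $T$ is measurable, and there are statistics $\varphi_j:\X^j\to[0,1]$ and nonempty sets $C_j\subset\F$, $j\ge1$, with the following properties.
\begin{enumerate}
\item Each $C_j$ is closed in $\F$ for the pseudometric
\[
D(f,g)=\sum_{i\ge1}2^{-i}|E_f\varphi_i-E_g\varphi_i|.
\]
\item For every $f\in\F$ and $\eta>0$, there is $j$ such that $f\in C_j$ and $T(C_j)$ has diameter at most $\eta$.
\item Put $c(f)=\sum_{i\ge1}2^{-i}\one\{f\notin C_i\}\in[0,1]$. If $f\in C_j$, there is $r>0$ such that $D(f,g)<r$ and $g\notin C_j$ imply $c(g)\ge c(f)+2^{-j-1}$.
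\end{enumerate}
\end{lemma}

It therefore suffices to find a prior whose posterior concentrates on $C_j$ whenever $C_j$ contains the true density. We call $c(f)$ the \emph{complexity} of $f$.

The plan is to define a function $S_n$ with bounded integral which collects, with large multipliers, the likelihoods of all parts of the prior that the posterior should disregard. Those parts have little posterior mass if the marginal likelihood is not much smaller than $S_n$. We add atoms to the prior for as long as this comparison fails under some density. Each new atom also increases $S_n$, and the point is that the process nevertheless ends with little mass added.

Two ingredients have precedents. A fixed target is dominated by a mixture from the model in the greedy covering of Ryabko (2010, 2017), and in the reverse information projection (Li, 1999; Gr\"unwald, de Heide and Koolen, 2024). The preference for atoms of low complexity is related to the recovery of Baire class one functions from a countable set (Darji and Evans, 1995; Lecomte, 2003).

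\medskip\noindent\textbf{The initial measure.} Fix a prior $\Pi_0$ and $0<\varepsilon<1/2$. Choose $r_j>0$ with $\Pi_0(g:0<D(g,C_j)<r_j)\le\varepsilon2^{-j}$. Let $\Pi_*$ be the restriction of $\Pi_0$ to
\begin{equation}
\F_*=\{g\in\F:\ \text{for every }j,\ g\in C_j\text{ or }D(g,C_j)\ge r_j\}. \label{star}
\end{equation}
Its total mass is at least $1-\varepsilon$. Fix also a strictly positive probability density $\gamma$, which need not belong to $\F$.

\medskip\noindent\textbf{Blocks.} Let $k\le n^{1/20}$. Cut $x\in\X^n$ into $\lfloor n/k\rfloor$ consecutive \emph{blocks} of length $k$, discarding the remainder. For $\varphi:\X^k\to[0,1]$, let $\overline{\varphi}(x)$ be the average of $\varphi$ over the blocks. Say that $x$ \emph{contradicts $g$ on $\varphi$} if $|\overline\varphi(x)-E_g\varphi|>n^{-1/5}$. There are at least $n^{19/20}/2$ blocks, so Hoeffding's inequality gives
\begin{equation}
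P_g(X^n\text{ contradicts $g$ on }\varphi)\le\beta_n:=2\exp(-n^{11/20}). \label{hoeffding}
\end{equation}
Let $Q_n(g)$ be the set of $x\in\X^n$ that contradict $g$ on some $\varphi_j$ with $j\le n^{1/20}$. Choose $k_0\ge16$ so large that
\begin{equation}
64\sum_{k\ge k_0}k^{-3}\le\varepsilon,\qquad e^{\sqrt n}\{(n+2)\beta_n+n2^{-n}\}\le1\quad(n\ge k_0). \label{kzero}
\end{equation}

\medskip\noindent\textbf{Lists.} A \emph{type} is a pair $(k,q)$, where $k\ge k_0$ is an integer and $q\in\{1/k,2/k,\ldots,1\}$. Put
\[
\kappa(k,q)=\exp\{(\log k)^{2+q}\}.
\]
An \emph{entry} $\ell$ consists of a type $(k_\ell,q_\ell)$, an atom $g_\ell\in\F$ with $c(g_\ell)\le q_\ell$, a weight $w_\ell>0$, and measurable sets $A_\ell\subset B_\ell\subset\X^{k_\ell}$. Write $\kappa_\ell=\kappa(k_\ell,q_\ell)$. A \emph{list} is a countable well-ordered family of entries.

An entry is \emph{short} at sample size $n$ if $k_\ell\le n^{1/20}$, and \emph{long} otherwise. Given a list, let $A_{\ell,n}$ be the set of points of $A_\ell$ that also lie in $A_{\ell'}$ for at least $n$ later entries $\ell'$ of the same type. For a short entry, let $R_{\ell,n}$ be the set of $x\in\X^n$ that contradict $g_\ell$ on $\one_{A_\ell}$, or contradict $g_\ell$ on $\one_{B_\ell}$, or have a block in $A_{\ell,n}$. The list determines the measure
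\[
\Xi=\Pi_*+\sum_\ell w_\ell\,\delta_{g_\ell}
\]
and the functions
\begin{align}
Z_n&=\int g^n\one_{Q_n(g)}\,\Xi(dg)+\sum_{\ell\text{ short}}w_\ell\,g_\ell^n\one_{R_{\ell,n}}, \label{Z}\\
S_n&=\gamma^n+\sum_\ell\kappa_\ell w_\ell\,g_\ell^n+e^{\sqrt n}Z_n, \label{S}\\
m_{k,q}&=\sum_{\ell\text{ of type }(k,q)}w_\ell\,g_\ell^k,\qquad v_{k,q}=\frac{S_k}{k^6\kappa(k,q)}. \label{mv}
\end{align}
None of these functions decreases when entries are appended to the list.

\medskip\noindent\textbf{Algorithm A} (\emph{An Everywhere Consistent Prior}):
\begin{enumerate}
\item[(i)] Start with the empty list.
\item[(ii)] Look for a type $(k,q)$ such that the set $B=\{m_{k,q}<v_{k,q}\}$ has $P_f(B)>k^{-2}$ for some $f\in\F$ with $c(f)\le q$. If there is none, go to (vi).
\item[(iii)] Choose $g\in\F$ with $c(g)\le q$ and
\begin{equation}
P_g(B)-\frac{c(g)}{2k^2}\ \ge\ \sup_{f\in\F:\,c(f)\le q}\Big\{P_f(B)-\frac{c(f)}{2k^2}\Big\}-\frac1{k^3}. \label{select}
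\end{equation}
\item[(iv)] Let $w$ be a median of $v_{k,q}/g^k$ under $P_g(\cdot\mid B)$. Put $A=B\cap\{wg^k\ge v_{k,q}\}$.
\item[(v)] Append the entry $(k,q,g,w,A,B)$ and return to (ii). At a limit ordinal, take the union of the earlier lists and return to (ii).
\item[(vi)] Return $\Pi=\Xi/\Xi(\F)$.
\end{enumerate}

The median in step (iv) serves two purposes. On one half of $B$ the new likelihood is no larger than the target, which bounds the total weight. On the other half it at least doubles $m_{k,q}$, which limits the overlap of the sets $A_\ell$. The second property lets the data reduce infinitely many atoms to polynomially many candidates, and it takes the place of a compactness assumption.

\begin{lemma}\label{stops}
Algorithm A is well defined and stops at a countable ordinal. The final list has the following properties.
\begin{enumerate}
\item $\sum_\ell\kappa_\ell w_\ell\le\varepsilon$, and $\|\Pi-\Pi_0\|\le2\varepsilon$.
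\item $P_{g_\ell}(A_\ell)\ge1/(8k_\ell^2)$ for every entry.
\item For each type $(k,q)$, almost every point of $\X^k$ lies in $A_\ell$ for only finitely many entries $\ell$ of that type.
\item $P_f(m_{k,q}<v_{k,q})\le k^{-2}$ for every type and every $f\in\F$ with $c(f)\le q$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{works}
Let $\Pi$ be returned by Algorithm A. If $f\in C_j$, then $P_f$-almost surely the posterior is defined for all $n$ and $\Pi(C_j\mid X^n)\to1$.
\end{lemma}

\section{Examples}

In this section, densities are taken with respect to Lebesgue measure.

\medskip\noindent\textbf{Example 1} (\emph{The usual conditions do not suffice}). Let $f$ be uniform on $[0,1]$, so that $H(f)=0$. For $j\ge2$, put
\[
g_j=1-j^{-1}+j^{-1}e^{j^2}\one_{[0,e^{-j^2}]}\qquad\text{on }[0,1].
\]
Then $\|g_j-f\|_1\le2/j$ and $0<\int f\log(f/g_j)\le-\log(1-1/j)$, while $H(g_j)\le1-j$. Take any prior on $\{g_j\}$ that charges every $g_j$. It has $f$ in its Kullback--Leibler support. By the strong law of large numbers, the posterior mass of each fixed $g_j$ tends to zero under $f$. Thus the posterior is $L^1$-consistent at $f$, but the posterior of the entropy escapes to $-\infty$.

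\medskip\noindent\textbf{Example 2} (\emph{Entropy without smoothness}). Let $\F$ be any family of densities on $\mathbb{R}^d$ each of which satisfies
\[
\int f|\log f|<\infty,\qquad\int f(x)\log(1+\|x\|)\,dx<\infty.
\]
Under these conditions, the Kozachenko--Leonenko estimator converges to $H(f)$ in mean (Devroye and Gy\"orfi, 2021, Theorem 2). Kernel estimators with bandwidth $h\to0$ and $nh^d\to\infty$ are $L^1$-consistent for every density (Devroye, 1983). Hence Theorem \ref{main} applies to $T(f)=(f,H(f))\in L^1\times\mathbb{R}$. Every prior on $\F$ is arbitrarily close to one that is everywhere consistent for both the density and its entropy. When $\F$ is the whole class, the starting prior may be, for instance, a Dirichlet process location mixture of normals with a normal base measure.

\medskip\noindent\textbf{Example 3} (\emph{No Kullback--Leibler support}). Taking $T(f)=f$ shows that every family of densities on $\mathbb{R}^d$ carries a prior that is $L^1$-consistent at all of its members. This includes the uniform densities on arbitrary sets of volume one. Any two of these are at infinite Kullback--Leibler divergence, so the condition of Schwartz can hold only at the atoms of a prior.

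\medskip\noindent\textbf{Example 4} (\emph{Divergences and model checking}). Let $\F$ be any family of densities on $\mathbb{R}^d$, and let $T:\F\to[0,\infty]$ be lower semicontinuous for weak convergence. As in Donoho (1988), let $T_n$ be the infimum of $T(g)$ over the $g\in\F$ whose Kolmogorov distance from the empirical distribution is less than $n^{-1/3}$. With probability tending to one, this set contains $f$ and lies within $2n^{-1/3}$ of it. So $T_n$ is consistent and Theorem \ref{main} applies. This covers mutual information and the Kullback--Leibler divergence from a fixed distribution. It also covers the indicator of the alternative to any null hypothesis that is weakly closed in $\F$. Thus normality, and likewise independence of the coordinates when $d\ge2$, can be checked against all other densities by a Bayes factor that is consistent at every density.

\medskip\noindent\textbf{Example 5} (\emph{Rates for the entropy}). Let $\F$ be the Lipschitz ball of Han et al.\ (2020), consisting of densities supported on $[0,1]^d$ with smoothness $0<s\le2$ measured in $L^r$, $2\le r<\infty$. Take the radius fixed and sufficiently large. These densities may vanish. Han et al.\ show that the minimax root mean squared error for $H$ has order $(n\log n)^{-s/(s+d)}+n^{-1/2}$. Chebyshev's inequality and Theorem \ref{rate} give a prior on $\F$ whose posterior for $H$ contracts uniformly at the rate $n^{-s/(s+d)}+(n^{-1}\log n)^{1/2}$.

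\section{Conclusion}

In dominated i.i.d.\ models, Bayes' rule with a fixed prior can learn exactly those functionals that can be estimated consistently. For such a functional, inconsistency of a prior can be removed at all parameter values at once by an arbitrarily small change in total variation. This gives a true Bayesian counterpart to every consistent estimator of entropy and to every consistent check of a model.

Algorithm A is transfinite and gives no way of computing the posterior. Undominated models and dependent data are not covered. We also do not know whether the logarithm in Theorem \ref{rate} is needed when only convergence in probability is required.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

\subsection{Proof of Lemma \ref{closed}}

We may assume that $\rho\le1$. Let $(y_a)_{a\ge1}$ be dense in $Y$, and put $u_{a,n}(f)=E_f\,\rho(T_n,y_a)$. These functions are continuous in the $L^1$ distance, and
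\begin{equation}
u_{a,n}(f)\to\rho(T(f),y_a)\qquad(n\to\infty). \label{limit}
\end{equation}
Hence each $\rho(T(\cdot),y_a)$ is measurable, and so is $T$.

Enumerate the statistics $\rho(T_n,y_a)$ as $\varphi_1,\varphi_2,\ldots$ in such a way that $\varphi_j$ uses at most the first $j$ observations. Let $C_1,C_2,\ldots$ enumerate, with repetitions allowed, the nonempty sets of the form
\[
\{g\in\F:\ u_{a,n}(g)\le1/s\text{ for all }n\ge N\},\qquad a,s,N\in\{1,2,\ldots\}.
\]
They are $D$-closed, and therefore measurable. By (\ref{limit}), the image of such a set under $T$ has diameter at most $2/s$. Given $f$ and $s$, choose $a$ with $\rho(T(f),y_a)<1/s$. Then $f$ belongs to the displayed set for some $N$. This proves parts 1 and 2.

For part 3, choose $r$ so that the $D$-ball of radius $r$ about $f$ misses each $C_i$ with $i\le j+1$ and $f\notin C_i$. If $g$ lies in this ball and $g\notin C_j$, then
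\[
c(g)-c(f)\ge2^{-j}-\sum_{i>j+1}2^{-i}=2^{-j-1}.\done
\]

\subsection{Proof of Lemma \ref{stops}}

For a list, put $V=\sum_\ell\kappa_\ell w_\ell$ and $W=\sum_\ell w_\ell\le V$. We prove by transfinite induction that every list produced by the algorithm has $V\le\varepsilon$. For an entry $\ell$ of type $(k,q)$, write $m_\ell$ and $v_\ell$ for the functions (\ref{mv}) computed from the entries that precede $\ell$. Thus $B_\ell=\{m_\ell<v_\ell\}$.

\smallskip\noindent\underline{Step 1 (overlap):} Consider a list produced by the algorithm with $V\le\varepsilon$, and fix a type $(k,q)$. If $\ell$ has this type and $x\in A_\ell$, then
\[
w_\ell g_\ell^k(x)\ge v_\ell(x)>m_\ell(x).
\]
So appending $\ell$ makes $m_{k,q}(x)$ positive and at least doubles it. The function $m_{k,q}$ is integrable, hence finite almost everywhere. At a point where it is finite, there can be only finitely many such entries. This gives part 3 for the list under consideration.

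At such a point $x$, the entries with $x\in A_{\ell,n}$ all precede the last $n$ entries with $x\in A_\ell$, and each of the latter at least doubles the sum. Therefore
\[
\sum_{\ell\text{ of type }(k,q)}w_\ell g_\ell^k(x)\one_{A_{\ell,n}}(x)\le2^{-n}m_{k,q}(x).
\]
Integrating, and summing over the types, gives
\begin{equation}
\sum_\ell w_\ell P_{g_\ell}(A_{\ell,n})\le2^{-n}W. \label{deep}
\end{equation}
There are at most $n$ blocks, so (\ref{hoeffding}) and (\ref{deep}) yield
\[
\int Z_n\,d\mu^n\le(1+W)n\beta_n+W(2\beta_n+n2^{-n}).
\]
By (\ref{kzero}),
\begin{equation}
\int S_n\,d\mu^n\le1+V+(1+W)\le4\qquad(n\ge k_0). \label{four}
\end{equation}

\smallskip\noindent\underline{Step 2 (the next entry):} Suppose that the algorithm does not stop at such a list. Since $0\le c\le1$, the supremum in (\ref{select}) exceeds $1/(2k^2)$. Hence
\[
P_g(B)\ge\frac1{2k^2}-\frac1{k^3}\ge\frac1{4k^2}.
\]
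The function $v_{k,q}$ is positive because $\gamma$ is, and it is finite almost everywhere by (\ref{four}). So $0<v_{k,q}/g^k<\infty$ holds $P_g$-almost surely, and the median $w$ is positive and finite. For the new entry $\ell$, put $A'_\ell=B_\ell\cap\{w_\ell g_\ell^k\le v_\ell\}$. The definition of a median gives
\begin{equation}
P_{g_\ell}(A_\ell)\ge\frac1{8k^2},\qquad P_{g_\ell}(A'_\ell)\ge\frac1{8k^2}. \label{halves}
\end{equation}
The first inequality is part 2.

\smallskip\noindent\underline{Step 3 (total weight):} Consider a list produced by the algorithm whose proper initial segments all have $V\le\varepsilon$. Take a finite set $L$ of its entries of type $(k,q)$, and let $\ell^*$ be the last of them. Given $x$, let $\ell_x$ be the last entry of $L$ with $x\in A'_{\ell_x}$. Then
\[
\sum_{\ell\in L}w_\ell g_\ell^k(x)\one_{A'_\ell}(x)\le m_{\ell_x}(x)+w_{\ell_x}g_{\ell_x}^k(x)\le2v_{\ell_x}(x)\le2v_{\ell^*}(x).
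\]
If there is no such entry, the sum is zero. Now integrate, using (\ref{halves}) on the left. On the right, use (\ref{four}) for the segment that precedes $\ell^*$. This gives
\[
\frac1{8k^2}\sum_{\ell\in L}w_\ell\le\frac{8}{k^6\kappa(k,q)}.
\]
Hence each type contributes at most $64k^{-4}$ to $V$. There are $k$ values of $q$, so $V\le64\sum_{k\ge k_0}k^{-3}\le\varepsilon$. This argument applies at successor and limit stages alike, and it completes the induction.

\smallskip\noindent\underline{Step 4 (stopping):} Suppose that the algorithm ran through all countable ordinals. It would produce uncountably many positive weights, so infinitely many would exceed some fixed positive number. Some countable initial segment would then have $V>\varepsilon$, which is impossible. So the algorithm stops, and part 4 is its stopping condition.

Finally, both $\Pi$ and $\Pi_0$ dominate the measure $\Pi_*/(1+\varepsilon)$, whose mass is at least $1-2\varepsilon$. Thus $\|\Pi-\Pi_0\|\le2\varepsilon$, which completes part 1.\done

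\subsection{Proof of Lemma \ref{works}}

All quantities now refer to the final list, which does not depend on the data. Fix $f\in C_j$ and put $\delta=2^{-j-1}$. Below, ``eventually'' means $P_f$-almost surely for all large $n$. Let $M_n=\int g^n\,\Xi(dg)$.

\smallskip\noindent\underline{Step 1 (the denominator):} Let $q_n$ be the least element of $\{1/n,\ldots,1\}$ that is at least $c(f)$. Since $M_n\ge m_{n,q_n}$, part 4 of Lemma \ref{stops} and the Borel--Cantelli lemma give, eventually,
\begin{equation}
\frac{S_n(X^n)}{M_n(X^n)}\le n^6\kappa(n,q_n)\le\exp\{2(\log n)^{2+c(f)}\}. \label{denominator}
\end{equation}
Here we used $q_n\le c(f)+1/n$. In particular $M_n(X^n)>0$ eventually. Positivity at $n$ implies positivity at all smaller sample sizes, and $M_n$ is finite almost everywhere. So the posterior is almost surely defined for all $n$.

\smallskip\noindent\underline{Step 2 (the fixed statistics):} By (\ref{hoeffding}), eventually $X^n\notin Q_n(f)$. Then every $g\in\F$ with $X^n\notin Q_n(g)$ satisfies
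\begin{equation}
D(f,g)\le\Delta_n:=2n^{-1/5}+2^{-\lfloor n^{1/20}\rfloor}, \label{near}
\end{equation}
and $\Delta_n\to0$.

\smallskip\noindent\underline{Step 3 (the candidates):} Call a short entry $\ell$ a \emph{candidate} if, for some block $z$ of $X^n$ of length $k_\ell$, it is among the last $n$ entries $\ell'$ of its type with $z\in A_{\ell'}$. By part 3 of Lemma \ref{stops}, there are almost surely only finitely many such $\ell'$ for each block. We claim that eventually every candidate satisfies
\begin{equation}
\big|\overline{\one_{U}}(X^n)-P_f(U)\big|\le2n^{-1/5}\qquad\text{for }U\in\{A_\ell,B_\ell\}. \label{candidate}
\end{equation}

To see this, fix a type $(k,q)$ with $k\le n^{1/20}$, the position of a block $z$, and an integer $1\le s\le n$. Let $\ell$ be the $s$th last entry of this type with $z\in A_\ell$, if there is one. It is a measurable function of $z$ alone. Condition on $z$, and in the two averages replace $z$ by an independent block drawn from $f^k$. For large $n$, this changes each average by at most $1/\lfloor n/k\rfloor\le n^{-1/5}$. The modified averages are taken over i.i.d.\ blocks that are independent of $\ell$. By (\ref{hoeffding}), the probability that (\ref{candidate}) fails for this $\ell$ is at most $2\beta_n$.

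There are at most $n^3$ choices of the type, the position and $s$. Since $\sum_n n^3\beta_n<\infty$, the claim follows.

\smallskip\noindent\underline{Step 4 (short entries):} Let $\ell$ be a short entry with $X^n\notin R_{\ell,n}$, and write $k=k_\ell$. For large $n$, uniformly in $k_0\le k\le n^{1/20}$,
\[
3n^{-1/5}\le k^{-3}\le1/(16k^2).
\]
By part 2 of Lemma \ref{stops}, $\overline{\one_{A_\ell}}(X^n)\ge1/(8k^2)-n^{-1/5}>0$. So some block lies in $A_\ell$. That block does not lie in $A_{\ell,n}$, and hence $\ell$ is a candidate. By (\ref{candidate}) and the definition of $R_{\ell,n}$,
\[
|P_{g_\ell}(U)-P_f(U)|\le3n^{-1/5}\le k^{-3}\qquad\text{for }U\in\{A_\ell,B_\ell\}.
\]
Taking $U=A_\ell$ gives $P_f(A_\ell)\ge1/(16k^2)$.

Suppose also that $c(g_\ell)\ge c(f)+\delta$. Then $c(f)\le q_\ell$, so $f$ took part in the supremum in (\ref{select}) when $g_\ell$ was chosen. Therefore
\[
\delta\le c(g_\ell)-c(f)\le2k^2\{P_{g_\ell}(B_\ell)-P_f(B_\ell)+k^{-3}\}\le4/k.
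\]
We have shown that, eventually, every short entry with $X^n\notin R_{\ell,n}$ and $c(g_\ell)\ge c(f)+\delta$ belongs to the nonrandom set
\[
L_f=\{\ell:\ k_\ell\le4/\delta,\ \ P_f(A_\ell)\ge1/(16k_\ell^2)\}.
\]
This set is finite. Otherwise infinitely many of its entries would share one type $(k,q)$. By Fatou's lemma, the points lying in infinitely many of their sets $A_\ell$ would have $P_f$-probability at least $1/(16k^2)$, contrary to part 3 of Lemma \ref{stops}.

\smallskip\noindent\underline{Step 5 (the numerator):} Since $C_j$ is closed and contains $f$, we have $D(f,g)>0$ for every $g\notin C_j$. Take $n$ so large that $\Delta_n$ is smaller than each of the following: the number $r_j$ in (\ref{star}), the number $r$ in part 3 of Lemma \ref{closed}, and the finitely many numbers $D(f,g_\ell)$ with $\ell\in L_f$ and $g_\ell\notin C_j$.

Consider the contributions to $\int_{\F\setminus C_j}g^n(X^n)\,\Xi(dg)$. Those with $X^n\in Q_n(g)$ are counted in the first term of (\ref{Z}). By (\ref{star}) and (\ref{near}), they include the whole contribution of $\Pi_*$ and of the entries in $L_f$.

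Each remaining contribution comes from an entry $\ell\notin L_f$ with $g_\ell\notin C_j$ and $D(f,g_\ell)\le\Delta_n$. By Lemma \ref{closed}, such an entry has $c(g_\ell)\ge c(f)+\delta$. If it is short, then $X^n\in R_{\ell,n}$ by Step 4, so it is counted in the second term of (\ref{Z}). If it is long, then $k_\ell>n^{1/20}$ and $q_\ell\ge c(f)+\delta$, so
\[
\kappa_\ell\ge K_n:=\exp\big\{\big(\tfrac1{20}\log n\big)^{2+c(f)+\delta}\big\}.
\]
It follows from (\ref{S}) that, eventually,
\[
\int_{\F\setminus C_j}g^n(X^n)\,\Xi(dg)\le\big(e^{-\sqrt n}+K_n^{-1}\big)S_n(X^n).
\]
Together with (\ref{denominator}), this gives
\[
\Pi(\F\setminus C_j\mid X^n)\le\big(e^{-\sqrt n}+K_n^{-1}\big)\exp\{2(\log n)^{2+c(f)}\}\to0.\done
\]

\subsection{Proof of Theorem \ref{main}}

Assume (a). We may take $\varepsilon<1$. Run Algorithm A with $\varepsilon/2$ in place of $\varepsilon$. By Lemma \ref{stops}, $\|\Pi-\Pi_0\|\le\varepsilon$. Given $f$ and $\eta$, choose $C_j$ as in part 2 of Lemma \ref{closed}. Lemma \ref{works} gives, $P_f$-almost surely,
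\[
\Pi\big(g:\rho(T(g),T(f))>\eta\mid X^n\big)\le\Pi(\F\setminus C_j\mid X^n)\to0.
\]
Letting $\eta$ run through a sequence tending to zero proves (c). Taking a point mass for $\Pi_0$ shows that (c) implies (b). In that case the prior returned by the algorithm is discrete.

Assume (b), and take $\rho\le1$. Put $\lambda_n(y)=\int\rho(T(g),y)\,\Pi(dg\mid X^n)$. Let $T_n$ be the first minimizer of $\lambda_n$ among $y_1,\ldots,y_n$, where $(y_a)$ is dense in $Y$. Set $T_n=y_1$ where the posterior is undefined. Since $|\lambda_n(y)-\rho(T(f),y)|\le\lambda_n(T(f))$, we have, $P_f$-almost surely,
\[
\rho(T_n,T(f))\le\min_{a\le n}\rho(y_a,T(f))+2\lambda_n(T(f))\to0.
\]
This proves (a).\done

\subsection{Proof of Corollary \ref{bf}}

A consistent sequence of tests is a consistent estimator of $T=\one_{\F_1}$ on $\F_0\cup\F_1$. By Theorem \ref{main}, some prior $\Pi$ is everywhere consistent for $T$. It must give positive mass to both hypotheses. With $\Pi^i=\Pi(\cdot\mid\F_i)$, the Bayes factor is a positive constant times the posterior odds of $\F_0$, so it has the stated limits. Conversely, a consistent Bayes factor gives consistent tests by rejecting $\F_0$ when it is less than one.\done

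\subsection{Proof of Theorem \ref{rate}}

Cut $X^n$ into $b_n=\lceil64\log n\rceil$ groups of $N(n)$ observations, and apply $T_{N(n)}$ to each group. Redefine $Q_n(g)$ as the event that at least half of these estimates are farther than $a_{N(n)}$ from $T(g)$. For large $n$, Hoeffding's inequality gives
\begin{equation}
\sup_{g\in\F}P_g(Q_n(g))\le e^{-b_n/8}\le n^{-8}. \label{majority}
\end{equation}
If $x\notin Q_n(f)\cup Q_n(g)$, then two strict majorities of the estimates must overlap, so
\begin{equation}
\rho(T(f),T(g))\le2a_{N(n)}. \label{overlap}
\end{equation}
Similarly, the first $y_a$ that is within $a_{N(n)}+1/n$ of a strict majority of the estimates (or $y_1$ if there is none) is a consistent estimator. Hence $T$ is measurable by Lemma \ref{closed}.

We may take $\varepsilon<1/2$. Run Algorithm A with $\Pi_*=\Pi_0$, $c\equiv0$ and $\kappa\equiv1$, using only the types $(k,1)$, and with (\ref{S}) replaced by
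\[
S_n=\gamma^n+n^8\int g^n\one_{Q_n(g)}\,\Xi(dg).
\]
Enlarge $k_0$ so that (\ref{majority}) holds for $n\ge k_0$. This $S_n$ does not decrease when entries are appended, and it satisfies $\int S_n\,d\mu^n\le4$ whenever $W\le\varepsilon$. Steps 2--4 in the proof of Lemma \ref{stops} therefore apply without change. The algorithm stops with $W\le\varepsilon$, so $\|\Pi-\Pi_0\|\le\varepsilon$, and
\[
P_f\big(S_n>n^6M_n\big)\le n^{-2}\qquad(f\in\F,\ n\ge k_0).
\]
As before, the posterior is almost surely defined for all $n$.

Outside the last event, the posterior mass of $\{g:X^n\in Q_n(g)\}$ is at most $n^6/n^8=n^{-2}$. If also $X^n\notin Q_n(f)$, then every other $g$ satisfies (\ref{overlap}). The expectation in the theorem is thus at most $n^{-2}+n^{-2}+n^{-8}\le3n^{-2}$.\done

\begin{thebibliography}{99}

\bibitem{a1} Al-Labadi, L., Patel, V., Vakiloroayaei, K., and Wan, C. (2019). A Bayesian nonparametric estimation to entropy. arXiv:1903.00655.

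\bibitem{a2} Barron, A., Schervish, M. J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics}, 27, 536--561.

\bibitem{a3} Castillo, I., and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Annals of Statistics}, 43, 2353--2383.

\bibitem{a4} Darji, U. B., and Evans, M. J. (1995). Recovering Baire 1 functions. \emph{Mathematika}, 42, 43--48.

\bibitem{a5} Dembo, A., and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22, 106--117.

\bibitem{a6} Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Annals of Statistics}, 11, 896--904.

\bibitem{a7} Devroye, L., and Gy\"orfi, L. (2021). On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.

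\bibitem{a8} Diaconis, P., and Freedman, D. (1986). On the consistency of Bayes estimates. \emph{Annals of Statistics}, 14, 1--26.

\bibitem{a9} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics}, 16, 1390--1420.

\bibitem{a10} Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, CNRS, Paris, 23--27.

\bibitem{a11} Ebrahimi, N., Pflughoeft, K., and Soofi, E. (1994). Two measures of sample entropy. \emph{Statistics \& Probability Letters}, 20, 225--234.

\bibitem{a12} Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. \emph{Annals of Mathematical Statistics}, 34, 1386--1403.

\bibitem{a13} Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Annals of Mathematical Statistics}, 36, 454--456.

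\bibitem{a14} Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

\bibitem{a15} Gr\"unwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. \emph{Journal of the Royal Statistical Society B}, 86, 1091--1128.

\bibitem{a16} Han, Y., Jiao, J., Weissman, T., and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Annals of Statistics}, 48, 3228--3250.

\bibitem{a17} Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. \emph{Annals of Statistics}, 49, 182--202.

\bibitem{a18} Kozachenko, L. F., and Leonenko, N. N. (1987). Sample estimate of the entropy of a random vector. \emph{Problems of Information Transmission}, 23, 95--101.

\bibitem{a19} Le Cam, L., and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Annals of Mathematical Statistics}, 31, 140--150.

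\bibitem{a20} Lecomte, D. (2003). How can we recover Baire class one functions? \emph{Mathematika}, 50, 171--198.

\bibitem{a21} Li, J. Q. (1999). \emph{Estimation of Mixture Models}. PhD thesis, Yale University.

\bibitem{a22} Mazzuchi, T. A., Soofi, E. S., and Soyer, R. (2008). Bayes estimate and inference for entropy and information index of fit. \emph{Econometric Reviews}, 27, 428--456.

\bibitem{a23} Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statistical Science}, 29, 619--639.

\bibitem{a24} Ryabko, D. (2010). On finding predictors for arbitrary families of processes. \emph{Journal of Machine Learning Research}, 11, 581--602.

\bibitem{a25} Ryabko, D. (2017). Universality of Bayesian mixture predictors. \emph{Proceedings of Machine Learning Research}, 76, 57--71.

\bibitem{a26} Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4, 10--26.

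\bibitem{a27} Shannon, C. E. (1948). A mathematical theory of communication. \emph{Bell System Technical Journal}, 27, 379--423, 623--656.

\bibitem{a28} Vasicek, O. (1976). A test for normality based on sample entropy. \emph{Journal of the Royal Statistical Society B}, 38, 54--59.

\end{thebibliography}
\end{document}
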